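# The Exact Capacity Pre-Log of the Jointly Wiener Nondispersive Fiber Channel with a Bandlimited Receiver

Claude

*Autonomous unpublished manuscript*

**Abstract**—The waveform channel of a nondispersive optical fiber with distributed amplification is considered in Kramer's jointly Wiener model. The amplifier noise has a fixed bandwidth $B$, the receiver has a fixed bandwidth $W$ and thermal noise, and the launch signal is limited in average or peak power $P$ but not in bandwidth. It is shown that, as $P\to\infty$, the capacity is $(\max\{W/3,(W-B)/2\}+o(1))\log P$. Thus for $B\ge W/3$ the channel carries one third of $\log P$ per hertz of receiver bandwidth, and the known upper bound of one half is not tight. The lower bound uses a waveform that cancels signal–noise mixing without knowledge of the noise. The upper bound uses an entropy inequality for Toeplitz matrices to show that noise–noise mixing consumes a third of the output entropy in a suitable band. When distributed amplification is replaced by one amplifier at the fiber input, the capacity is shown to be $(W/2+o(1))\log P$.

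**Index Terms**—Channel capacity, optical fiber, Kerr nonlinearity, spectral broadening, phase noise.

## I. Introduction

A fiber without dispersion is the simplest channel in which the Kerr nonlinearity acts on amplifier noise. Its statistics at a single instant are well understood. A receiver, however, has finite bandwidth, and the nonlinearity moves power out of that band. This paper determines how fast capacity grows with launch power when this loss is taken into account.

The law of one output sample was derived by Mecozzi [1]. Tang [2] obtained a lower bound on capacity that vanishes at high power. Turitsyn *et al.* [3] and Yousefi and Kschischang [4] showed that the per-sample capacity instead grows without bound, at the rate $\frac12\log P$; see also [5]. Wei and Plant [6] objected that the per-sample model contains no bandwidth limitation. Yousefi and Kschischang examined the same difficulty [4, Sec. VIII]. They argued qualitatively that spectral broadening drives the spectral efficiency to zero, and left the capacity of the waveform channel undetermined.

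The closest earlier work is by Kramer [7]. He applied the per-sample solution at every instant, took the noise at different instants to be jointly Wiener, and added a bandlimited receiver with thermal noise. He showed that, whatever the launch waveform, the power reaching a receiver of bandwidth $W$ scales at most as $\sqrt P$. Capacity therefore scales at most as $\frac W2\log P$. To our knowledge, the true coefficient of $\log P$, called the pre-log, has not been determined. The bounds for dispersive fiber in [8], [9] concern discrete-time models and do not answer this question. Neither do the results on Wiener phase noise in [10], where the sampling rate grows with the power.

We determine the pre-log of Kramer's model for all fixed noise and receiver bandwidths. As in [7], the launch bandwidth is unrestricted. The model and the results are stated in Sec. III.

In Sec. IV we construct a short waveform whose output, as seen through the receiver filter, is with probability near one a prescribed impulse of amplitude almost $P^{1/4}$. The only nonlinear impairment that remains is a phase rotation caused by the noise beating with itself.

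In Sec. V we code with these impulses. The receiver has $2W$ real dimensions per second, each worth $\frac14\log P$. An impulse occupies three dimensions, namely amplitude, phase and position, and two of these survive the rotation. This gives the pre-log $W/3$. A second scheme gives $(W-B)/2$, by a dimension count familiar from fading channels with bandlimited spectra [11].

In Sec. VI we prove that no input does better. The main step is a quantitative, noisy counterpart of the link between Toeplitz matrices of low rank and sums of few impulses [12]. We also use the method of Koliander *et al.* [13], which bounds entropy through a Jacobian and Bézout's theorem.

Sec. VII discusses the limits of the model.

## II. Notation

Logarithms are natural, rates are in nats per second, and $j=\sqrt{-1}$. Differential entropy is $h(\cdot)$, and $\mathbb C^n$ is identified with $\mathbb R^{2n}$ when convenient. For a function $f$ and a real matrix $\mathsf M$, let

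$$\|f\|_{K,I}=\max_{r\le K}\sup_I|f^{(r)}|,\qquad \Lambda(\mathsf M)=\tfrac12\log\det(\mathsf I+\mathsf M\mathsf M^{\mathsf T}),$$

with $\Lambda=0$ for an empty matrix. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

We first let the codeword duration $T\to\infty$, then $P\to\infty$, and then an auxiliary parameter $\epsilon\to0$. Estimates are asserted for large $P$ and, given $P$, for large $T$. The positive constants $C$ and $\kappa$, and those in $O(\cdot)$, may depend on all fixed parameters but not on $P$ or $T$. As an exception, the constant in $O(\epsilon)$ depends only on $W$ and $B$. *With high probability* means with probability tending to one as $T\to\infty$ at fixed $P$.

## III. Channel Model

Let $S(\nu)$ be an even probability density that is continuous and positive for $|\nu|<B/2$ and zero elsewhere. Put $\rho(\tau)=\int S(\nu)e^{j2\pi\nu\tau}d\nu$. A flat $S$ gives the correlation $\operatorname{sinc}(B\tau)$ used in [7]. The accumulated amplifier noise is a centered, circularly symmetric Gaussian field with

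$$\mathsf E\,N(z,t)N^*(z',t')=\sigma^2\min(z,z')\,\rho(t-t').\tag{1}$$

A fiber of length $L$ and Kerr coefficient $\gamma$ maps the launch signal $x(t)$ to

$$U(t)=\big(x(t)+N(L,t)\big)\exp\Big(j\gamma\int_0^L|x(t)+N(z,t)|^2dz\Big).\tag{2}$$

For each $t$ this is the solution of the zero-dispersion equation given in [4, Sec. V]. Together with (1) it is the *jointly Wiener model* [7, Eq. (36)].

We also consider the *booster model*, in which all amplifier noise enters at the fiber input. It is given by (2) with $N(z,t)$ constant in $z$ and with covariance $\sigma^2\rho(t-t')$.

A codeword occupies $[0,T]$. The receiver is a filter-and-sample receiver [7, Sec. IV-B] that keeps the Fourier coefficients in a band of total width $W$:

$$Y_k=\int_0^TU(t)e_k^*(t)\,dt+Z_k,\qquad e_k(t)=\frac{e^{j2\pi kt/T}}{\sqrt T},\qquad |k|\le \frac{WT}{2}.\tag{3}$$

The $Z_k$ are i.i.d. circularly symmetric Gaussian variables of fixed positive variance, independent of $N$. We write $n_0=WT+O(1)$ for the number of outputs and $\Pi$ for the projection onto these harmonics.

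The capacity $\mathcal C(P)$ is the supremum of the rates achievable with vanishing error probability as $T\to\infty$, using measurable codewords with $\int_0^T|x|^2\le PT$. Under the stronger constraint $|x(t)|^2\le P$ we write $\mathcal C_{\rm pk}(P)$. No bandwidth constraint is imposed on $x$.

**Theorem 1.** *In the jointly Wiener model (1)–(3), for all fixed $W,B,\gamma,\sigma,L>0$,*

$$\lim_{P\to\infty}\frac{\mathcal C(P)}{\log P}=\lim_{P\to\infty}\frac{\mathcal C_{\rm pk}(P)}{\log P}=\max\Big\{\frac W3,\ \frac{W-B}2\Big\}.$$

**Theorem 2.** *In the booster model, with the same receiver and constraints, both limits equal $W/2$.*

By rescaling distance and amplitude, we assume that $L=1$ and that the real components of the $Z_k$ have unit variance. Define

$$\zeta(t)=2\gamma\int_0^1N(z,t)\,dz,\qquad \phi(t)=\gamma\int_0^1|N(z,t)|^2dz.$$

The phase in (2) is then $\gamma|x|^2+\Re(x^*\zeta)+\phi$. Its three terms are self-phase modulation, the signal–noise beat and the noise–noise beat. Since $N$ is Gaussian and bandlimited in $t$, and $\rho(\tau)\to0$, the pair $(\zeta,\phi)$ is stationary and ergodic with smooth paths. We put

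$$U^\circ=x\,e^{j(\gamma|x|^2+\Re(x^*\zeta)+\phi)},\qquad\text{so that}\qquad |U-U^\circ|=|N(1,t)|.\tag{4}$$

The following is a form of Kramer's power bound. Appendix A gives a short proof that covers both models.

**Lemma 3.** *If $\int_0^T|x|^2\le PT$, then $\mathsf E\|\Pi U\|^2\le CT\sqrt P$.*

## IV. Cancelling the Signal–Noise Beat

At launch amplitude $A$, the signal–noise beat shifts the frequency by an unknown amount of order $A$. We send a comb of short pulses, each tuned to a different shift, so that exactly one lands in the receiver band. Using several amplitudes removes the random phase of that pulse. Using several combs removes its random position.

In this section and the next, fix $0<\epsilon<1/12$ and put

$$K=\lceil1/\epsilon\rceil,\qquad R=P^{1/4-3\epsilon}.$$

**Lemma 4.** *Fix $0<\eta<1$ and $Q>0$. For large $P$ and every complex $c$ with $|c|\le R$, there is a random waveform $x$, independent of the noise, with $|x|\le\sqrt P$ and support in $|t|\le P^{-\epsilon}$, that has the following property. For each noise realization with $\|\zeta\|_{K+1,[-1,1]}\le Q$ and $\|\phi\|_{K+1,[-1,1]}\le Q$, with probability at least $1-\eta$ over $x$,*

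$$\Big|\int U^\circ f\,dt-c\,e^{j\phi(0)}f(0)\Big|\le C\|f\|_{K,[-1,1]}\quad\text{for all smooth }f.\tag{5}$$

*In the booster model, $x$ can be chosen so that (5) holds with $e^{j\phi(0)}$ replaced by $1$.*

*Proof.* Assume $\|f\|_{K,[-1,1]}\le1$. Put $\xi=\Re\zeta$, $\eta'=\eta/(3K)$, and

$$A=P^{1/2-2\epsilon},\qquad \Omega=P^{1/4},\qquad w=\Omega/A,\qquad \Delta=P^{-2\epsilon}.$$

*Step 1: Superposition by time sharing.* Take finitely many complex levels $a_i$ with $A/2\le|a_i|\le\sqrt P-1$, and functions $b_i$ supported in $|t|\le P^{-\epsilon}$ with $\sum_i|b_i(t)|\le A/4$. We claim that some waveform with the required peak and support satisfies

$$\int U^\circ f\,dt=\sum_i\int b_i\,e^{j\Re(a_i^*\zeta)}e^{j\phi}f\,dt+O(1).\tag{6}$$

For $r=0,1,2,3$, move $a_i$ radially outward by at most $\pi/(\gamma|a_i|)$ to a point $a_{ir}$ at which $a_{ir}e^{j\gamma|a_{ir}|^2}$ has argument $r\pi/2$. While $x=a_{ir}$,

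$$U^\circ=j^r|a_i|e^{j\Re(a_i^*\zeta)}e^{j\phi}+O(1).$$

The duty factors $\lambda_{ir}=(\Re(j^{-r}b_i))_+/|a_i|$ sum to at most one and satisfy $\sum_rj^r|a_i|\lambda_{ir}=b_i$. Divide the support into intervals $I$ of length at most $1/P$. In each, send $a_{ir}$ for a time $\int_I\lambda_{ir}$, and send zero in the remaining time. For each fixed level, $U^\circ f$ has Lipschitz constant $O(P)$. Replacing the actual schedule by the duty factors therefore changes the integral by $O(1)$, which proves (6).

*Step 2: One comb.* Choose a Schwartz function $\psi$ whose transform $\Psi(\omega)=\int\psi(s)e^{j\omega s}ds$ is even, equals one for $|\omega|\le(1-\eta')/2$, and vanishes for $|\omega|\ge1/2$. Choose a smooth periodic function of mean zero,

$$p(\theta)=\sum_{m\ne0}p_me^{jm\theta},$$

that equals one outside a fraction $\eta'$ of its period. Let $\vartheta_1,\vartheta_2$ be independent and uniform on $[0,1)$. They are the only randomness in $x$.

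For $\Delta\le\mu\le K\Delta$, put $\beta_k=(k+\vartheta_1)w$ and $t_k=\mu\beta_k$, where $k$ ranges over the integers with $|\beta_k|\le Q+1$. For $0<|m|\le P^\epsilon$ and $|t|\le P^{-\epsilon}$, define

$$b_m^\mu(t)=p_me^{j2\pi m\vartheta_2}\sum_k|m|\Omega\,\psi\big(|m|\Omega(t-t_k)\big)e^{-jmA\beta_k(t-t_k)}.$$

The $t_k$ are spaced by $\mu w\ge1/\Omega$. Hence

$$\sum_m|b_m^\mu(t)|\le C\Omega.\tag{7}$$

Put $\omega_k=(\xi'(t_k)-\beta_k)/w$. The substitution $s=|m|\Omega(t-t_k)$ gives

$$\int b^\mu_me^{jmA\xi}f\,dt=p_m\sum_ke^{jm(A\xi(t_k)+2\pi\vartheta_2)}\int\psi(s)e^{j\operatorname{sgn}(m)\omega_ks}f_{mk}(s)\,ds,\tag{8}$$

where, with $\tau=s/(|m|\Omega)$,

$$f_{mk}(s)=f(t_k+\tau)\exp\big(jmA[\xi(t_k+\tau)-\xi(t_k)-\xi'(t_k)\tau]\big).$$

Since $A/\Omega^2=P^{-2\epsilon}$, the exponent has first derivative $O(P^{-2\epsilon}|s|)$ and $r$th derivative $O(P^{-\epsilon r})$ for $2\le r\le K$. Thus $|f_{mk}^{(r)}(s)|\le CP^{-\epsilon r}(1+|s|)^r$ for $r\le K$.

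Replace $f_{mk}$ in (8) by its Taylor polynomial of degree $K-1$ at zero. Then extend the range of integration, which contains $|s|\le\frac12P^{1/4-\epsilon}$, to the whole line. Each operation changes the inner integral by $O(1/P)$. If $|\omega_k|\notin((1-\eta')/2,1/2)$, all derivatives of $\Psi$ of positive order vanish at $\omega_k$, and only the constant Taylor term contributes. The inner integral is then $\Psi(\omega_k)f(t_k)+O(1/P)$.

*Step 3: One pulse is selected.* For small $|\mu|$, let $t_*(\mu)$ be the unique solution of $t=\mu\xi'(t)$ in $[-1,1]$, and put $\beta_*=\xi'(t_*)$. The function $\beta\mapsto\xi'(\mu\beta)-\beta$ vanishes at $\beta_*$ and has derivative $-1+O(\mu)$. Therefore

$$\omega_k=(1+O(\mu))\,(\beta_*/w-\vartheta_1-k).$$

With probability $1-2\eta'$, the number $\beta_*/w-\vartheta_1$ is at distance at least $\eta'$ from $\mathbb Z+\frac12$. Then one index $k_0$ has $|\omega_{k_0}|\le(1-\eta')/2$, and all others have $|\omega_k|\ge1/2$. Moreover $|t_{k_0}-t_*|\le\mu w\le K/\Omega$.

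Given $\vartheta_1$, we have $p(A\xi(t_{k_0})+2\pi\vartheta_2)=1$ with probability at least $1-\eta'$. There are $O(P^{1/4})$ indices $k$, and the $p_m$ decay faster than any power. Summing (8) over $m$, we find that with probability at least $1-3\eta'$, for all $f$,

$$\sum_m\int b_m^\mu e^{jmA\xi}f\,dt=f(t_*(\mu))+O(P^{-1/4}).\tag{9}$$

*Step 4: Richardson extrapolation.* By the implicit function theorem, $\mu\mapsto f(t_*(\mu))$ has $K$ bounded derivatives near zero, and $t_*(0)=0$. Its $K$th finite difference with step $\Delta$ is $O(\Delta^K)$, so

$$\sum_{r=1}^K(-1)^{r+1}\binom Kr f(t_*(r\Delta))=f(0)+O(\Delta^K).$$

Apply Step 1 with the levels $mA$ and the functions

$$b_m=c\sum_{r=1}^K(-1)^{r+1}\binom Kr b_m^{r\Delta}.$$

This is allowed, because (7) gives $\sum_m|b_m|\le CR\Omega\le A/4$. With probability at least $1-\eta$, (9) holds for all $K$ combs. Using it with $e^{j\phi}f$ in place of $f$ proves (5).

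In the booster model, $\phi=|\zeta|^2/(4\gamma)$. On $|\zeta|\le Q$, the function $e^{-j|\zeta|^2/(4\gamma)}$ agrees with a smooth doubly periodic function $\sum_\upsilon g_\upsilon e^{j\Re(\upsilon^*\zeta)}$. Truncating this series to $|\upsilon|\le A/2$ costs $O(1/P)$. In Step 1 we now use the levels $mA+\upsilon$ with the functions $g_\upsilon b_m$. This cancels $e^{j\phi}$ in (6). ∎

## V. Lower Bounds on the Capacity

### A. An impulse channel

Let $WT/2\le M\le WT+1$, and put $s_i=(i+\frac12)T/M$ for $0\le i<M$. The $i$th symbol is a pair $(c_i,\delta_i)$ with $|c_i|\le R$ and $0\le\delta_i\le P^{-\epsilon}$. We send it by the waveform of Lemma 4 centered at $t_i=s_i+\delta_i$, randomized independently for each $i$. The supports are disjoint, so the peak constraint holds.

Let $\mathbf e(t)=(e_k^*(t))_{|k|\le WT/2}$, and define

$$\mathbf e_i(\delta)=\sum_{r<K}\frac{\delta^r}{r!}\mathbf e^{(r)}(s_i),\qquad \mathbf G=\sum_ia_i\,\mathbf e_i(\delta_i),\qquad a_i=c_ie^{j\phi(t_i)}.$$

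In the booster model we take $a_i=c_i$.

Put $I_i=[s_i-2,s_i+2]$. An in-band trigonometric polynomial satisfies $\|f^{(r)}\|_2\le(\pi W)^r\|f\|_2$, so Sobolev's inequality gives $\sum_i\|f\|_{K,I_i}^2\le C\|f\|_2^2$. By duality, linear functionals with $|\lambda_i(f)|\le q_i\|f\|_{K,I_i}$ satisfy

$$\Big\|\sum_i\lambda_i(\mathbf e)\Big\|^2\le C\sum_iq_i^2.\tag{10}$$

The *size* of a subset of $\mathbb R^{2n_0}$ is the number of unit lattice cubes that it meets. A ball of radius $C\sqrt T$ has size $e^{O(T)}$, and $\operatorname{size}(E\pm F)\le e^{CT}\operatorname{size}(E)\operatorname{size}(F)$.

**Lemma 5.** *There is a deterministic set $\mathcal N$ of size at most $e^{CT}P^{\epsilon T}$ that contains $\mathbf Y-\mathbf G$ with high probability.*

*Proof.* Call slot $i$ bad if the translate of (5) fails there. By the ergodic theorem, the fraction of slots in which the noise violates the hypothesis of Lemma 4 is, with high probability, as small as we wish if $Q$ is large. Given the noise and the symbols, the other slots fail independently, each with probability at most $\eta$. We can thus fix $Q$ and $\eta$ so that at most $\epsilon T/K$ slots are bad with high probability.

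Consider the functional

$$f\mapsto\int_{\text{slot }i}U^\circ f\,dt-a_i\sum_{r<K}\frac{\delta_i^r}{r!}f^{(r)}(s_i).$$

In a good slot it is $O(\|f\|_{K,I_i})$, by (5) and Taylor's theorem. In a bad slot we use $|U^\circ|\le\sqrt P$ and expand $f$ at $s_i$. The functional becomes

$$\sum_{r<K}\mu_{ir}f^{(r)}(s_i)+O(\|f\|_{K,I_i}),$$

where, after rounding, the $\mu_{ir}$ are Gaussian integers of modulus $O(\sqrt P)$. The bad slots and these integers can be chosen in at most $2^M(CP)^{\epsilon T}$ ways.

By (10), the remainders contribute a vector of norm $O(\sqrt T)$. With high probability, so do the thermal noise and the term $U-U^\circ$ in (4). ∎

**Lemma 6.** *Let the symbols be random and independent of the noise. Suppose that:*

1. *with high probability, $\mathbf G$ lies in a set $D$ of size at most $e^{h_0T}$ that depends only on the symbols;*
2. *$\Pr(\mathbf G\in E)\to0$ uniformly over deterministic sets $E$ of size at most $e^{h_1T}$.*

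*Then $\mathcal C_{\rm pk}(P)\ge h_1-h_0-2\epsilon\log P-C$.*

*Proof.* By Lemma 5, $\mathbf Y$ has the same two properties with the sets $D'=D+\mathcal N$ and the exponents

$$h_0'=h_0+\epsilon\log P+C,\qquad h_1'=h_1-\epsilon\log P-C.$$

We use Feinstein's greedy construction [14]. Suppose that at most $e^{(h_1'-h_0')T}$ codewords have been chosen, and let $E$ be the union of their sets $D'$. A random new codeword has $\Pr(\mathbf Y\in D'\setminus E)\ge1-o(1)$, uniformly in $E$. Some realization of the symbols and of the waveform does at least as well. Add it to the code, with decoding region $D'\setminus E$. ∎

In both schemes below, the $c_i$ are independent and uniform on the annulus $R/2\le|c|\le R$. Conditioning on the noise and the $\delta_i$ shows that the $a_i$ have this same law and are independent of the $\delta_i$.

### B. Modulating amplitude and position

Let $M$ be the largest integer with $M\le2WT/3$ and $M\equiv2\pmod4$. Let the $\delta_i$ be independent and uniform on $[0,P^{-\epsilon}]$.

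Quantize each phase $\phi(t_i)$ to $\lceil R\rceil$ levels. By (10), this moves $\mathbf G$ by $O(\sqrt T)$. Given the symbols, $\mathbf G$ therefore lies in a set of size at most $e^{CT}R^M$.

For the second condition of Lemma 6, keep only the $3M/2$ coordinates with $|k|<3M/4$. They define a polynomial map of degree at most $K$ from $(a_i,R\delta_i)_i\in\mathbb R^{3M}$ to $\mathbb R^{3M}$. Its derivative is

$$(\alpha_i,v_i)_i\in(\mathbb C\times\mathbb R)^M\ \mapsto\ \sum_i\Big(\alpha_i\mathbf e_i(\delta_i)+v_i\frac{a_i}R\,\mathbf e_i'(\delta_i)\Big).\tag{11}$$

Let $J(\mathbf a,\boldsymbol\delta)$ be the determinant of (11).

First take $\boldsymbol\delta=0$ and $\mathbf a=\mathbf a^\circ$, where $a_i^\circ=R$ for even $i$ and $a_i^\circ=jR$ for odd $i$. Put $d_i=v_ia_i^\circ/R$ and $\hat d(k)=\sum_id_ie^{-j2\pi ki/M}$, and define $\hat\alpha$ likewise. Up to a factor of modulus one, coordinate $k$ of (11) is

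$$T^{-1/2}\big[\hat\alpha(k)-j(2\pi k/T)\hat d(k)\big].$$

For $M/4<k<3M/4$, both $k$ and $k-M$ are observed. The two brackets differ by $j(2\pi M/T)\hat d(k)$, which determines $\hat d(k)$. Since $d_i^*=(-1)^id_i$, we have $\hat d(M/2-k)=\hat d(k)^*$, and this determines $\hat d$ on $|k|<M/4$. We thus recover $\hat d$ on a full period, and then $\hat\alpha$, with bounded coefficients. By Parseval's identity, the least singular value of (11) is at least $\kappa$.

By (10), changing $\boldsymbol\delta$ perturbs (11) by $O(P^{-\epsilon})$ in operator norm. Hence $|J(\mathbf a^\circ,\boldsymbol\delta)|\ge e^{-CT}$ for every admissible $\boldsymbol\delta$.

The determinant is real-linear in each $a_i$. Every real-linear functional $\lambda$ on $\mathbb C$ satisfies $\mathsf E|\lambda(a_i)|^{-1/2}\le C|\lambda(a_i^\circ)|^{-1/2}$, because $|\cos\theta|^{-1/2}$ is integrable. Applying this to each $a_i$ in turn gives $\mathsf E|J|^{-1/2}\le e^{CT}$. By Markov's inequality, $|J|\ge e^{-CT}$ with high probability, for a larger $C$.

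By Bézout's theorem, each point has at most $K^{3M}$ preimages with $J\ne0$. The density of $(a_i,R\delta_i)_i$ is at most $e^{CT}R^{-3M}P^{\epsilon M}$. The change of variables formula now gives

$$\Pr(\mathbf G\in E)\le o(1)+e^{CT}R^{-3M}P^{\epsilon M}\operatorname{size}(E).$$

Since $M/T\to2W/3$, Lemma 6 yields $\mathcal C_{\rm pk}\ge\frac{4W}3\log R-O(\epsilon)\log P-C$. Letting $P\to\infty$ and $\epsilon\to0$,

$$\liminf_{P\to\infty}\frac{\mathcal C_{\rm pk}(P)}{\log P}\ge\frac W3.\tag{12}$$

### C. Modulating amplitude and phase

Now take $M=n_0$ and $\delta_i=0$. Then $\mathbf G$ is $\sqrt{M/T}$ times a unitary transform of $\mathbf a$, so

$$\Pr(\mathbf G\in E)\le e^{CT}R^{-2M}\operatorname{size}(E).$$

In the booster model $\mathbf G$ is determined by the symbols, and Lemma 6 gives a pre-log of at least $W/2$. Lemma 3 and the Gaussian maximum entropy bound give $I(X;\mathbf Y)\le n_0\log(C\sqrt P)$ for any codeword distribution. With Fano's inequality, this proves Theorem 2.

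In the jointly Wiener model we may assume $B<W/3$, since otherwise (12) suffices. The covariance of $\phi$ is a multiple of $\rho^2$, so its spectrum lies in $[-B,B]$. Let $\boldsymbol\phi=(\phi(s_i))_i$.

For a sampled unit tone of frequency $\nu$, the unitary discrete Fourier transform has energy at most $M/(4d^2)$ in a bin at cyclic distance $d$ from $\nu T$. Consequently, the expected energy of $\boldsymbol\phi$ outside the bins $|k|\le(B+\epsilon)T$ is $O(1)$. With high probability this energy is below $T/R^2$. Sobolev's inequality and the ergodic theorem also give $\|\boldsymbol\phi\|^2\le CT$ with high probability.

Thus $\boldsymbol\phi$ is within $\sqrt T/R$ of a ball of radius $C\sqrt T$ in a real subspace of dimension at most $2(B+\epsilon)T+1$. Cover this ball by $e^{CT}R^{2(B+\epsilon)T}$ balls of radius $\sqrt T/R$. Given the symbols, $\mathbf G$ then lies with high probability in a set of size at most $e^{CT}R^{2(B+\epsilon)T}$. Lemma 6 gives

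$$\liminf_{P\to\infty}\frac{\mathcal C_{\rm pk}(P)}{\log P}\ge\frac{W-B}2.\tag{13}$$

## VI. An Upper Bound on the Capacity

We show that the noise–noise beat accounts for at least a third of the output entropy in a band of width almost $\min\{3B,W\}$, whatever the input. Auxiliary symbols from Secs. IV and V are reused with new meanings.

### A. Localization in time

Fix $0<\beta<\min\{B,W/3\}$ and a small $\epsilon>0$. Divide $[0,T]$ into $n_{\rm b}=\lfloor TP^{-\epsilon}\rfloor$ blocks of length $\ell\in[P^\epsilon,2P^\epsilon]$, and put $m=\lfloor\beta\ell/2\rfloor$.

Let $g$ be smooth with $0\le g\le1$, supported in $[\epsilon,1-\epsilon]$ and equal to one on $[2\epsilon,1-2\epsilon]$. Put $g_b(t)=g(t/\ell-b)$, and define $\mathbf u=\Phi U$ by

$$u_{b,k}=\ell^{-1/2}\int U(t)g_b(t)e^{-j2\pi kt/\ell}dt,\qquad 0\le b<n_{\rm b},\quad|k|\le3m.$$

There are $n_1=(6m+1)n_{\rm b}=(3\beta+O(1/\ell))T$ coefficients. We have $\|\Phi\|\le1$ and $\|\Phi\|_F^2\ge(1-4\epsilon)n_1$. In addition,

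$$\|\Phi(\mathsf I-\Pi)\|\le1/P.\tag{14}$$

To see this, fix $k$. The $r$th Fourier coefficient of $\sum_bc_b\ell^{-1/2}g_be^{j2\pi kt/\ell}$ is $\hat c(r)\hat g(r/n_{\rm b}-k)$, where $\hat c$ is the unitary discrete Fourier transform of $(c_b)$. For $|r|>WT/2$, the argument of $\hat g$ exceeds $(W-3\beta)\ell/2$ in modulus. The out-of-band norm is therefore at most $\|c\|$ times a factor that decays faster than any power of $\ell$. Summing over $k$ and taking adjoints proves (14).

Let $X$ be uniform on a codebook. Put $\mathbf Y'=\mathbf u+\mathbf Z'$, where $\mathbf Z'$ is an independent standard Gaussian vector in $\mathbb R^{2n_1}$. Lemma 3 and (14) give

$$\mathsf E\|\mathbf Y'\|^2\le CT\sqrt P,\qquad 0\le h(\mathbf Y')\le\tfrac{n_1}2\log P+CT.\tag{15}$$

The norm bounds above imply that at least $(1-9\epsilon)n_1$ singular values of $\Phi\Pi$ are at least $1/\sqrt2$. The components of $\mathbf Y$ along the corresponding singular vectors can be estimated from $\mathbf Y'$ with total mean square error $O(T)$. The other components have total mean energy $O(T\sqrt P)$. Since $h(\mathbf Y|X,\mathbf Y')\ge h(\mathbf Z)\ge0$, the maximum entropy bound gives

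$$I(X;\mathbf Y)\le I(X;\mathbf Y')+\tfrac12\big(n_0-(1-9\epsilon)n_1\big)\log P+CT.\tag{16}$$

### B. An entropy inequality

For $\mathbf y=(y_k)_{|k|\le3m}$, let $\mathsf H(\mathbf y)$ be the real $4m\times4m$ matrix of the map

$$(p_l)_{l=1}^{2m}\ \mapsto\ \Big(\sum_{l=1}^{2m}(y_{k-l}\,p_l+y_{k+l}\,p_l^*)\Big)_{1\le|k|\le m}.\tag{17}$$

Up to a factor $j$, this is the response of a signal with coefficients $\mathbf y$ to the small phase modulation $2\Re\sum_lp_le^{j2\pi lt/\ell}$. The next lemma says that signals which are insensitive to phase modulation have little entropy.

**Lemma 7.** *For a random $\mathbf y$ with finite second moment and finite entropy,*

$$h(\mathbf y)\le3(1+\epsilon)\,\mathsf E\Lambda(\mathsf H(\mathbf y))+Cm+4\log(\pi e\,\mathsf E\|\mathbf y\|^2),$$

*where $C$ depends only on $\epsilon$.*

*Proof.* Consider a real matrix $\mathsf M=\begin{pmatrix}\mathsf M_0&\mathsf b\\ \mathsf c&\mathsf d\end{pmatrix}$ whose corner $\mathsf d$ is $2\times2$. We claim that

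$$\Lambda(\mathsf M)-\Lambda(\mathsf M_0)\ge\tfrac12\log\big(1+\det(\mathsf d-\mathsf d_0)^2\big),\tag{18}$$

where $\mathsf d_0=\mathsf c\mathsf M_0^{\mathsf T}(\mathsf I+\mathsf M_0\mathsf M_0^{\mathsf T})^{-1}\mathsf b$ does not involve $\mathsf d$.

Indeed, $e^{2\Lambda(\mathsf M)}$ is the determinant of $\begin{pmatrix}\mathsf I&\mathsf M\\-\mathsf M^{\mathsf T}&\mathsf I\end{pmatrix}$. The Schur complement of the analogous submatrix for $\mathsf M_0$ is $\begin{pmatrix}\mathsf S_1&\mathsf X\\-\mathsf X^{\mathsf T}&\mathsf S_2\end{pmatrix}$, where $\mathsf X=\mathsf d-\mathsf d_0$ and

$$\mathsf S_1=\mathsf I+\mathsf c(\mathsf I+\mathsf M_0^{\mathsf T}\mathsf M_0)^{-1}\mathsf c^{\mathsf T},\qquad \mathsf S_2=\mathsf I+\mathsf b^{\mathsf T}(\mathsf I+\mathsf M_0\mathsf M_0^{\mathsf T})^{-1}\mathsf b.$$

The determinant is superadditive on positive semidefinite matrices. The complement therefore has determinant

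$$\det\mathsf S_1\,\det(\mathsf S_2+\mathsf X^{\mathsf T}\mathsf S_1^{-1}\mathsf X)\ge\det\mathsf S_1\det\mathsf S_2+(\det\mathsf X)^2\ge1+(\det\mathsf X)^2,$$

which is (18).

Order the coefficients as $y_0,y_1,y_{-1},y_2,y_{-2},\dots$. View $\mathsf H$ as a matrix of $2\times2$ blocks, with the block rows in the order $k=1,-1,2,-2,\dots$. Let $\mathsf H_{i,l}$ consist of the first $i$ block rows and the first $l$ block columns.

The last coefficient that occurs in $\mathsf H_{i,l}$ is $y_{a+l}$ if $i=2a-1$, and $y_{-a-l}$ if $i=2a$. Call it $y$. It occurs exactly once, in the corner block. A map $p\mapsto\alpha p+\alpha'p^*$ has determinant $|\alpha|^2-|\alpha'|^2$. Thus (18) gives

$$\Lambda(\mathsf H_{i,l})-\Lambda(\mathsf H_{i-1,l-1})\ge\tfrac12\log(1+s^2),\qquad s=|y-y^\circ|^2-r^2,$$

where $y^\circ$ and $r$ depend only on the coefficients preceding $y$.

The integral of $(1+s^2)^{-(1+\epsilon)/2}$ over $y\in\mathbb C$ is at most $\pi\int_{\mathbb R}(1+s^2)^{-(1+\epsilon)/2}ds$, whatever $y^\circ$ and $r$ are. Normalize this function to a density. Nonnegativity of relative entropy then gives

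$$h(y\mid\text{preceding coefficients})\le(1+\epsilon)\,\mathsf E\big[\Lambda(\mathsf H_{i,l})-\Lambda(\mathsf H_{i-1,l-1})\big]+C.\tag{19}$$

Apply (19) along the three diagonals $l=i-c$, with $c=0,1,2$ and $c<i\le2m$. The resulting indices are $3a-1-c$ and $-(3a-c)$. They cover each index in $[-3m,3m]$ exactly once, except for $0$, $\pm1$ and $3m$. On each diagonal the increments of $\Lambda$ telescope to at most $\Lambda(\mathsf H)$. The chain rule, with the maximum entropy bound for the four remaining coefficients, completes the proof. ∎

### C. The conditional entropy

**Lemma 8.** *In the jointly Wiener model, with $\mathbf u_b=(u_{b,k})_k$,*

$$h(\mathbf Y'|X)\ge\sum_b\mathsf E\Lambda(\mathsf H(\mathbf u_b))-O(\epsilon)T\log P-CT.$$

*Proof.* Fix a codeword $x$. All estimates will be uniform in $x$. We construct variations of the noise that leave $N(1,t)$ and $\zeta(t)$ unchanged and that realize the phase modulations in (17).

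*Step 1: Spatial and temporal modes.* Put $n=\lceil18B\ell\rceil$. Let $\chi\ne0$ be a smooth real function supported in $(0,1)$ with integral zero, and put

$$\chi_i(z)=n^{3/2}\chi(8nz-i),\qquad a_i(t)=\int_0^1\chi_i(z)N(z,t)\,dz,\qquad0\le i<8n.$$

Each $a_i$ depends only on the increments of $N$ in $[i/(8n),(i+1)/(8n)]$, so the $a_i$ are independent. We scale $\chi$, independently of $n$, so that each has covariance $\rho$. Note that $\|\chi_i\|_2^2\asymp\ell^2$ and $\|\chi_i'\|_2^2\asymp\ell^4$.

Let $\mathcal H$ be the space of functions $f(t)=\int F(\nu)e^{j2\pi\nu t}S(\nu)d\nu$, with $\|f\|_{\mathcal H}^2=\int|F|^2S$. In any orthonormal basis of $\mathcal H$, a circularly symmetric Gaussian process with covariance $\rho$ has i.i.d. standard complex Gaussian coefficients.

Fix a Schwartz function of integral one with spectrum in $|\nu|\le(B-\beta)/4$. Let $\omega_b$ be its convolution with the indicator of $[(b+\epsilon/2)\ell,(b+1-\epsilon/2)\ell]$. For every fixed $q$,

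$$|\omega_b(t)-\mathbf 1_{\{b=b'\}}|\le C_q\ell^{-q}(1+|b-b'|)^{-1},\qquad t\in\operatorname{supp}g_{b'}.\tag{20}$$

Put $v_{b,l}(t)=\omega_b(t)e^{-j\pi\beta t}e^{j2\pi lt/\ell}$ for $0\le l\le2m$. These functions have spectra in $|\nu|\le(B+\beta)/4$, where $S$ is bounded below. Also $\sum_b|\omega_b|\le C$ and $\int|\omega_b|\le C\ell$. Hence, by the Cauchy–Schwarz inequality,

$$\|v_{b,0}\|_{\mathcal H}^2\le C\ell,\qquad\Big\|\sum_{b,l}p_{b,l}v_{b,l}\Big\|_{\mathcal H}^2\le C\ell^2\|\mathbf p\|^2.\tag{21}$$

*Step 2: A carrier formed from the noise.* We claim that there are random real numbers $c_{b,i}$, with $\sum_ic_{b,i}^2\le C\ell$, such that $A_b=\sum_ic_{b,i}a_i$ satisfies

$$\mathsf E|A_b(t)-v_{b,0}(t)|^4\le Ce^{-\kappa\ell}\quad\text{for }t\text{ in block }b.\tag{22}$$

Choose an orthonormal basis $(f_r)$ of $\mathcal H$ whose first $n$ elements span the functions for which $F(\nu)e^{j2\pi\nu b\ell}$ is a polynomial of degree less than $n$. The sum $\sum_{r>n}|f_r(t)|^2$ is the squared $L^2(S)$ distance from $e^{-j2\pi\nu t}$ to these $F$. For $t$ in block $b$, Taylor's theorem bounds it by

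$$\big((\pi B\ell)^n/n!\big)^2\le4^{-n}.$$

The real and imaginary parts of the first $n$ coefficients of the $a_i$ form an $8n\times2n$ matrix with i.i.d. Gaussian entries of variance $1/2$. A standard Gaussian $n'\times n''$ matrix, $n'\ge n''$, has least singular value below $\sqrt{n'}-\sqrt{n''}-s$ with probability at most $e^{-s^2/2}$ [15, Thm. II.13]. Our matrix therefore has least singular value at least one, except with probability $e^{-\kappa\ell}$.

On the good event, take for $(c_{b,i})_i$ the vector of least norm for which $A_b$ and $v_{b,0}$ have the same first $n$ coefficients. Its norm is at most $\|v_{b,0}\|_{\mathcal H}$. On the bad event, take zero. The tail bound and the probability bound give (22). For all $t$ we also have $\mathsf E|A_b(t)|^4\le C\ell^4$.

*Step 3: A polynomial approximation.* The processes

$$w_i(t)=\|\chi_i'\|_2^{-2}\int_0^1\chi_i'(z)\,d_zN(z,t)$$

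are independent, have covariance $\sigma^2\|\chi_i'\|_2^{-2}\rho$, and are independent of $N-\sum_i\chi_iw_i$. Let $\tilde w_i$ be the component of $w_i$ along the span of the $v_{b,l}$ in $\mathcal H$. Put

$$N'=\sum_i\chi_i\tilde w_i,\qquad N''=N-N'.$$

The normalized coordinates of the $\tilde w_i$ form a standard real Gaussian vector $\mathbf V$. It has dimension $O(\ell T)$ and is independent of $N''$.

Since $\chi_i(1)=\int\chi_i=0$, we have

$$U=U''e^{j\theta},\qquad\theta=\gamma\int_0^1(|N|^2-|N''|^2)\,dz,$$

where $U''$ is the output produced by the noise $N''$. Given $N''$, the phase $\theta(t)$ is a quadratic polynomial in $\mathbf V$. Moreover,

$$\mathsf E\int_0^1|N'|^2dz\le\sigma^2\sum_i\frac{\|\chi_i\|_2^2}{\|\chi_i'\|_2^2}\le\frac C\ell.$$

By the comparability of Gaussian moments, $\mathsf E|\theta(t)|^q\le C_q\ell^{-q/2}$ for every $q$.

Put $U_r=U''\sum_{q\le r}(j\theta)^q/q!$ and $d=\lceil1/\epsilon\rceil$. Since $|U''|=|x+N(1,t)|$ and $\ell^d\ge P$, for $r\in\{d-1,d\}$ we obtain

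$$\mathsf E\int_0^T|U-U_r|^2dt\le CT,\qquad \mathsf E|U_r(t)|^4\le C(1+|x(t)|^4).\tag{23}$$

Given $N''$, the vector $\Phi U_d$ is a polynomial in $\mathbf V$ of degree at most $2d$. Let $\mathsf J$ be its Jacobian matrix, which has $2n_1$ rows. Condition on $N''$, and apply (30) and Lemma 9 of Appendix B. The binomial coefficient in Lemma 9 is at most $(C\ell)^{2n_1}$, and $\log\ell\le\epsilon\log P+1$. Therefore

$$h(\mathbf Y'|X=x)\ge\mathsf E\Lambda(\mathsf J)-O(\epsilon)T\log P-CT.\tag{24}$$

*Step 4: The Jacobian.* For $\mathbf p=(p_{b,l})$ with $1\le l\le2m$, consider the variation

$$\delta N=\gamma^{-1}\sum_{b,i,l}c_{b,i}\,p_{b,l}\,\chi_i(z)v_{b,l}(t).$$

It corresponds to a variation $\delta\mathbf V=\mathsf S\mathbf p$. By (21) and the bounds on $\chi_i'$ and $c_{b,i}$, we have $\|\mathsf S\|^2\le C\ell^7$. The matrix $\mathsf S$ is random, but we use it only in inequalities that hold for each realization. We have

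$$\mathsf J\mathsf S\mathbf p=j\Phi(U_{d-1}\,\delta\phi),\qquad\delta\phi=2\Re\sum_{b,l}p_{b,l}v_{b,l}A_b^*.$$

Let $\mathbf p$ have a single nonzero entry $p_{b,l}\in\{1,j\}$. Let $\varphi(t)$ equal $2\Re(p_{b,l}e^{j2\pi lt/\ell})$ on block $b$ and zero elsewhere. By (17), the coordinates of $\Phi(U\varphi)$ with $1\le|k|\le m$ form the corresponding column of the block diagonal matrix $\operatorname{diag}_b\mathsf H(\mathbf u_b)$. Now

$$U_{d-1}\delta\phi-U\varphi=(U_{d-1}-U)\varphi+U_{d-1}(\delta\phi-\varphi).$$

Summed over all columns, the first term has mean energy $O(\ell T)$, by (23). For the second, (20) and (22) give, for every fixed $q$,

$$\big(\mathsf E|\delta\phi(t)-\varphi(t)|^4\big)^{1/4}\le C_q\ell^{-q}(1+|b-b'|)^{-1},\qquad t\in\operatorname{supp}g_{b'}.$$

The operator $\Phi$ sees only these supports. There the second term has total mean energy $O(\ell^{1-2q}PT)$, which is $O(T)$ for large $q$.

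The rows of $\mathsf J\mathsf S$ with $1\le|k|\le m$ thus form the matrix $j\operatorname{diag}_b\mathsf H(\mathbf u_b)+\mathsf D$, where $\mathsf E\|\mathsf D\|_F^2\le C\ell T$. Multiplication by $j$ is orthogonal, so (28) and (29) give

$$\mathsf E\Lambda(\mathsf J)\ge\sum_b\mathsf E\Lambda(\mathsf H(\mathbf u_b))-O(\epsilon)T\log P-CT.$$

Combine this with (24) and average over $x$. ∎

### D. Proof of Theorem 1

Apply Lemma 7 to each block of $\mathbf Y'$. Since $\mathsf E\|\mathsf H(\mathbf Z'_b)\|_F^2\le Cm^2$, inequality (29) gives

$$\mathsf E\Lambda(\mathsf H(\mathbf Y_b'))\le\mathsf E\Lambda(\mathsf H(\mathbf u_b))+2m\log(C\ell).$$

By (15) and Jensen's inequality, the last terms in Lemma 7 sum to $O(n_{\rm b}\log P)=O(T)$. Subadditivity of entropy and Lemma 8 therefore yield

$$h(\mathbf Y')\le3(1+\epsilon)\,h(\mathbf Y'|X)+O(\epsilon)T\log P+CT.\tag{25}$$

Together with (15), this gives $I(X;\mathbf Y')\le\frac{n_1}3\log P+O(\epsilon)T\log P+CT$. Substituting into (16),

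$$I(X;\mathbf Y)\le\Big(\frac{n_0}2-\frac{n_1}6\Big)\log P+O(\epsilon)T\log P+CT.$$

Apply Fano's inequality, divide by $T$, and take the limits in the order of Sec. II. The result is

$$\limsup_{P\to\infty}\frac{\mathcal C(P)}{\log P}\le\frac{W-\beta}2.\tag{26}$$

As $\beta\uparrow\min\{B,W/3\}$, the right side tends to $\max\{W/3,(W-B)/2\}$. Since $\mathcal C_{\rm pk}\le\mathcal C$, the bounds (12), (13) and (26) prove the theorem. ∎

## VII. Spectral Considerations

A linear fiber has pre-log one per hertz. The proofs assign the loss in the nonlinear model to two separate causes. The signal–noise beat halves the pre-log by spreading power out of the receiver band, and Lemma 4 shows that it need cost nothing more. The noise–noise beat costs a further $\frac12\min\{B/W,1/3\}$. In the booster model this second loss disappears, because $\phi$ is a function of $\zeta$ and the transmitter can cancel it.

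The scope of these statements is limited in three ways.

1. Bandwidth is measured at the receiver. The propagating bandwidth still grows with the launch power [7], so the theorems do not contradict the vanishing of spectral efficiency per hertz of propagating bandwidth argued in [4].

2. The waveforms of Lemma 4 have very large bandwidth. The upper bound (26) holds in particular for bandlimited transmitters, but we have not determined their pre-log.

3. The jointly Wiener model has the same single-time statistics as the zero-dispersion differential equation, but its joint statistics are an idealization [7, Sec. III-D]. Theorem 1 concerns this model. Both theorems assume lossless, dispersion-free propagation at all frequencies and powers, which no physical fiber provides.

## VIII. Conclusion

For the jointly Wiener nondispersive fiber with unrestricted launch bandwidth and a noisy bandlimited receiver, the capacity pre-log is $\max\{W/3,(W-B)/2\}$, under either an average or a peak power constraint. Once the noise occupies at least a third of the receiver band, the pre-log per hertz is $1/3$, whatever the noise level, Kerr coefficient and length. This lies strictly below the per-sample value $1/2$, and it is attained by encoding information in the amplitudes and positions of received impulses.

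## Appendix A: Proof of Lemma 3

Fix $t,t'$ and write $\rho=\rho(t-t')$. Put

$$x_\pm=x(t)\pm x(t'),\qquad N_\pm(z)=N(z,t)\pm N(z,t'),\qquad\mu=\max\{|x(t)|,|x(t')|\}.$$

Since $\rho$ is real, $N_+$ and $N_-$ are independent. The difference of the nonlinear phases at $t$ and $t'$ is

$$\Theta=\gamma\,\Re\int_0^1(x_++N_+)^*(x_-+N_-)\,dz.$$

Given $N_+$, it is Gaussian. In the jointly Wiener model its variance is

$$v=\gamma^2\sigma^2(1-\rho)\int_0^1\Big|\int_z^1(x_++N_+(z'))\,dz'\Big|^2dz\ \ge\ \kappa(1-\rho)|x_++G|^2,$$

where $G=2\int_0^1zN_+(z)\,dz$ and the inequality is Jensen's. In the booster model the same lower bound holds with $G=N_+$. In both cases $G$ is Gaussian with bounded variance.

For jointly Gaussian real $(\mathbf V,\Theta)$ and a polynomial $q$,

$$\mathsf E[q(\mathbf V)e^{j\Theta}]=\mathsf E[e^{j\Theta}]\;\mathsf E\,q\big(\mathbf V+j\operatorname{Cov}(\mathbf V,\Theta)\big).$$

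Given $N_+$, the product $U(t)U^*(t')$ is $e^{j\Theta}$ times a quadratic polynomial in the components of $N_-(1)$. Hence

$$\big|\mathsf E[U(t)U^*(t')\mid N_+]\big|\le C\big(1+\mu^2+|N_+(1)|^2\big)(1+v)e^{-v/2}.$$

Use $(1+v)e^{-v/2}\le Ce^{-\kappa'v}$ and $|x_++G|^2\ge\frac12|x_+|^2-|G|^2$, with $\kappa'$ small enough that the resulting exponential moment of $G$ is bounded. Averaging gives the bound $C(1+\mu^2)e^{-\kappa(1-\rho)|x_+|^2}$. Conditioning on $N_-$ instead gives the same bound with $(1+\rho)|x_-|^2$ in the exponent.

Now $\max|x_\pm|\ge\mu$, and $1-|\rho(\tau)|\ge\kappa\min\{1,\tau^2\}$ because $S$ is a density. Therefore

$$|\mathsf EU(t)U^*(t')|\le C(1+\mu^2)\exp\big(-\kappa\mu^2\min\{1,(t-t')^2\}\big).\tag{27}$$

The Fejér kernel $F(\tau)=T^{-1}\sum_k(1-|k|/n_0)_+e^{j2\pi k\tau/T}$ is nonnegative, is bounded by $n_0/T$, and has integral one over a period. Its weights are at least $1/2$ in the receiver band. Thus

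$$\mathsf E\|\Pi U\|^2\le2\int_0^T\!\!\int_0^TF(t-t')\,|\mathsf EU(t)U^*(t')|\,dt'\,dt.$$

Bound the right side of (27) by the sum of its values at $\mu=|x(t)|$ and $\mu=|x(t')|$. By symmetry it suffices to treat the first. The range $|t-t'|\le1$ contributes $O(1+|x(t)|)$ to the inner integral, and the remaining range contributes $O(1)$. Finally, $\int_0^T|x|\le T\sqrt P$. ∎

## Appendix B: Useful Inequalities

Deleting rows or columns does not increase $\Lambda$. For real matrices $\mathsf M$ and $\mathsf D$ with $r$ rows,

$$\Lambda(\mathsf M\mathsf S)\le\Lambda(\mathsf M)+r\log\max\{1,\|\mathsf S\|\},\tag{28}$$

$$\mathsf E\Lambda(\mathsf M+\mathsf D)\le\mathsf E\Lambda(\mathsf M)+\tfrac r2\log\big(2+2\,\mathsf E\|\mathsf D\|_F^2/r\big).\tag{29}$$

Inequality (28) follows from $\mathsf S\mathsf S^{\mathsf T}\preceq\|\mathsf S\|^2\mathsf I$. For (29), first use $(\mathsf M+\mathsf D)(\mathsf M+\mathsf D)^{\mathsf T}\preceq2\mathsf M\mathsf M^{\mathsf T}+2\mathsf D\mathsf D^{\mathsf T}$. Then use $\det(\mathsf I+\mathsf A+\mathsf B)\le\det(\mathsf I+\mathsf A)\det(\mathsf I+\mathsf B)$ for $\mathsf A,\mathsf B\succeq0$, followed by Jensen's inequality.

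If $\mathbf Z$ is standard Gaussian in $\mathbb R^r$ and independent of $(\mathbf F,\mathbf G)$, then

$$h(\mathbf F+\mathbf Z)\le h(\mathbf G+\mathbf Z)+\tfrac r2\log\big(2+\mathsf E\|\mathbf F-\mathbf G\|^2/r\big).\tag{30}$$

To prove this, let $\tilde{\mathbf Z}$ be an independent copy of $\mathbf Z$. The chain rule gives

$$I(\mathbf F,\mathbf G;\mathbf F+\mathbf Z)\le I(\mathbf F,\mathbf G;\mathbf G+\tilde{\mathbf Z})+h(\mathbf F-\mathbf G+\mathbf Z-\tilde{\mathbf Z})-h(\mathbf Z),$$

and the maximum entropy bound gives (30).

The last lemma adapts the method of [13] to Jacobians of arbitrary shape and rank.

**Lemma 9.** *Let $F:\mathbb R^n\to\mathbb R^r$ be a polynomial map of degree at most $d$, where $d\ge1$, with Jacobian matrix $\mathsf J$. For independent standard Gaussian vectors $\mathbf V$ and $\mathbf Z$,*

$$h(F(\mathbf V)+\mathbf Z)\ge\mathsf E\Lambda(\mathsf J(\mathbf V))-\tfrac32\log\binom{n+r}r-r\log d.$$

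*Proof.* Put $\nu=\binom{n+r}r$. By the Cauchy–Binet formula, $e^{2\Lambda(\mathsf J)}$ is the sum of the squares of the $\nu$ minors of $\mathsf J$, where the empty minor equals one. Let $\alpha=\alpha(\mathbf V)$ index the first minor of largest modulus, with row set $I$ and column set $I'$. Then $|\det\mathsf J_\alpha|\ge e^{\Lambda(\mathsf J)}/\sqrt\nu>0$.

Condition on $\alpha$ and on the coordinates of $\mathbf V$ outside $I'$, and denote this information by $\mathcal F$. Conditioning reduces entropy, adding independent noise does not reduce it, and each coordinate of $\mathbf Z$ has positive entropy. Hence $h(F+\mathbf Z)\ge h(F_I\mid\mathcal F)$.

By Bézout's theorem, the map $\mathbf V_{I'}\mapsto F_I$ is at most $d^r$-to-one on the set where its determinant is nonzero. Changing variables gives

$$h(F_I\mid\mathcal F)\ge h(\mathbf V_{I'}\mid\mathcal F)+\mathsf E\log|\det\mathsf J_\alpha|-r\log d.$$

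Given $\alpha=a$, the law of $\mathbf V$ has relative entropy $-\log\Pr(\alpha=a)$ with respect to the standard Gaussian law, whose density is at most one. The chain rule for relative entropy therefore gives $h(\mathbf V_{I'}\mid\mathcal F)\ge-H(\alpha)\ge-\log\nu$. Combining these bounds proves the lemma. ∎
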